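\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Semidefinite Programs for the Dyson Equation\\ of Correlated Linearizations}
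\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the Dyson equation for correlated linearizations is a convex problem. For an arbitrary mean and covariance, and at every real or complex spectral parameter where the linearization is stable, the solution is read off from the greatest element of an explicit spectrahedron. The same element decides stability and gives the two-resolvent deterministic equivalent that appears in test errors. At real spectral parameters, the solutions with positive definite imaginary part correspond exactly to the minimal elements of a second spectrahedron. As an application, the limiting spectrum of a self-adjoint polynomial in GUE matrices, including its interior gaps, can be computed to $b$ bits in time polynomial in $b$ and in the length of the input.
\end{abstract}

\section{Introduction}

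Many quantities in high-dimensional statistics, such as the training and test errors of ridge regression, are rational functions of a few large random matrices. Random matrix theory replaces them by deterministic equivalents, which must then be evaluated. In the simplest models this requires solving a scalar equation. In structured models it requires solving a matrix equation.

The standard way to obtain that equation is to linearize. The rational function is written as a block of a pseudo-resolvent $(L-z\Lambda)^{-1}$, where $L$ depends linearly on the random matrices and $\Lambda$ is a projection \cite{HT,Anderson,BMS}. The deterministic equivalent then solves the Dyson equation for linearizations (DEL) \cite{EKN}. Latourelle-Vigeant and Paquette \cite{LP} developed this theory for linearizations with correlated entries and applied it to the test error of random features regression.

The DEL is a system of quadratic equations, and in general it has many solutions. The relevant one is selected by complex analysis: one adds a regularization $i\tau$, applies a fixed point theorem for holomorphic maps, and lets $\tau\to0$. Two drawbacks are noted in \cite{LP}. The fixed point iteration has no general convergence guarantee at $\tau=0$, and the stability needed to remove the regularization is verified separately for each model. Moreover, the iteration slows down near the spectrum. For the semicircle law at $z=2+i\eta$, its contraction factor is $1-O(\sqrt\eta)$, with or without damping.

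We ask whether the relevant solution can be selected by convexity instead. This is known for the ordinary Dyson equation when $z$ is real and lies to one side of the whole spectrum, because the solution is then a definite matrix \cite{Lehner,Kunisky}. Elsewhere that structure is absent. The solution is indefinite in an interior gap, and it is not Hermitian at complex $z$ or in the bulk. We show that convexity reappears once the unknown is replaced by a Hermitian matrix of twice the size.

\subsection{Main Contributions}

Theorem~\ref{thm:stable} expresses the solution of the DEL through the optimizer of one semidefinite program (SDP), with no regularization. It needs no flatness or independence, and no assumption on the block of $L$ that the spectral parameter misses. The program also decides whether the linearization is stable.

Theorem~\ref{thm:bulk} gives a second SDP, which solves the equation directly on the real axis inside the bulk.

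Theorem~\ref{thm:algorithm} gives algorithms for the solution, for the distribution function of the limiting spectral measure, and for the endpoints of all its bands. Their running times are polynomial in $\log(1/\Im z)$ and in the number of bits requested. To our knowledge, the previous guarantees for the general equation are polynomial in $1/\Im z$ itself; see Section~\ref{sec:related}.

\subsection{Notation}

Boldface letters denote operators on an infinite-dimensional Hilbert space. We write $\|\cdot\|$ for the Euclidean and operator norms, $\tr$ for the unnormalized trace, and $\preceq$ for the Loewner order. The words \emph{greatest}, \emph{least} and \emph{minimal} refer to this order. We put $\Re X=(X+X^*)/2$, $\Im X=(X-X^*)/2i$, $X^{-*}=(X^{-1})^*$, and $\|x\|_H^2=x^*Hx$ for $H\succeq0$.

A Hermitian matrix $P\in\bbC^{2\ell\times2\ell}$ has $\ell\times\ell$ blocks $P_{i,j}$, and we identify it with its quadratic form
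\[
P[x,p]=x^*P_{1,1}x+2\Re(x^*P_{1,2}p)+p^*P_{2,2}p,\qquad x,p\in\bbC^\ell.
\]
A \emph{spectrahedron} is the solution set of finitely many linear matrix inequalities.

\subsection{Organization}

Section~\ref{sec:main} states the results, and Section~\ref{sec:related} compares them with earlier work. They are proved in Sections~\ref{sec:stable} to~\ref{sec:gaussian}, in the order in which they are stated. Section~\ref{sec:conclusion} discusses their limitations. Appendix~\ref{sec:prelim} states the known results used in the proofs.

\section{Main Results}\label{sec:main}

We first fix the setting. We then state the two semidefinite programs, the algorithms, and an application to test errors.

\subsection{Dyson Equation and Stability}

Let $\ell=n+d$ with $n\ge1$ and $d\ge0$. Consider a Hermitian random matrix $L$ with square-integrable entries and a projection $\Lambda$,
\[
L=\begin{bmatrix}A&B^*\\ B&Q\end{bmatrix}\in\bbC^{\ell\times\ell},
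\qquad \Lambda=\diag\{I_n,0_{d\times d}\}.
\]
Diagonalizing the covariance of $L$ gives deterministic Hermitian matrices $C_1,\dots,C_\gamma$ such that the \emph{superoperator} takes the form
\begin{equation}\label{eq:S}
\cS(X):=\bbE[(L-\bbE L)X(L-\bbE L)]=\sum_{j=1}^\gamma C_jXC_j .
\end{equation}
We set $s=\|\cS(I_\ell)\|$. The DEL is
\begin{equation}\label{eq:DEL}
(D-\cS(M))M=I_\ell
\end{equation}
with $D=\bbE L-z\Lambda$. It is convenient to allow any $D\in\bbC^{\ell\times\ell}$. If $\Im D\preceq0$ and $\tau>0$, then \eqref{eq:DEL} with $D-i\tau I_\ell$ in place of $D$ has a unique solution $M^{(\tau)}$ with $\Im M^{(\tau)}\succ0$ \cite[Theorem 2.1]{HFS}.

In \cite{LP} some terms of the covariance are discarded, including the fluctuations of $Q$, and $\bbE Q$ is assumed invertible. We keep all the terms and make no such assumption. The superoperator used in \cite{LP} for random features has the form \eqref{eq:S}, since it is the covariance of the same linearization with complex Gaussian features.

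Let $\mathbf s_1,\dots,\mathbf s_\gamma$ be a free semicircular family, and let $\cE$ apply its trace entrywise to a matrix of operators. The \emph{free model} of $D$ is
\[
\bT=D\otimes\mathbf 1+\sum_{j=1}^\gamma C_j\otimes\mathbf s_j .
\]
We call $D$ \emph{stable} if $\bT$ has a bounded inverse. This is the deterministic counterpart of the bound on the pseudo-resolvent in condition (C1) of \cite{LP}. For stable $D$ and a weight matrix $W\succ0$, define
\[
M(D)=\cE[\bT^{-1}],\qquad U_W(D)=\cE[\bT^{-1}W\bT^{-*}].
\]
These are the deterministic equivalents of $G=(L-z\Lambda)^{-1}$ and of $GWG^*$; see Corollary~\ref{cor:gaussian}.

\subsection{Semidefinite Program off the Spectrum}

For Hermitian $P\in\bbC^{2\ell\times2\ell}$, define a quadratic form in $x,p,u_1,\dots,u_\gamma\in\bbC^\ell$ by
\begin{equation}\label{eq:R}
\cR(P)[x,p,u]=\Big\|Dx+p+\sum_{j}C_ju_j\Big\|_{W^{-1}}^2+\sum_{j}P[u_j,C_jx]-P[x,p].
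\end{equation}
Its matrix has size $(\gamma+2)\ell$ and depends affinely on $P$. Hence
\[
\cP=\{P:\cR(P)\succeq0\}
\]
is a spectrahedron.

\begin{theorem}[Semidefinite Program off the Spectrum]\label{thm:stable}
Let $D\in\bbC^{\ell\times\ell}$ and $W\succ0$.
\begin{enumerate}
\item[(i)] The set $\cP$ has a greatest element $P^\star$. In particular, $P^\star$ is the unique maximizer of $\tr P$ over $\cP$.
\item[(ii)] The matrix $D$ is stable if and only if $P^\star_{1,1}\succ0$. In that case $M(D)$ solves \eqref{eq:DEL}, and
\[
M(D)=(P^\star_{1,1})^{-1}P^\star_{1,2},\qquad U_W(D)=(P^\star_{1,1})^{-1}.
\]
\item[(iii)] Let $D$ be stable and $\omega=\max\{\|U_I(D)\|,\|U_I(D^*)\|\}$. Then
\begin{equation}\label{eq:omega}
\sqrt\omega\le\|\bT^{-1}\|\le4\sqrt\omega\,(1+s\omega)^3 .
\end{equation}
If also $\Im D\preceq0$, then $\|M^{(\tau)}-M(D)\|\le\tau\|\bT^{-1}\|^2$ for all $\tau>0$.
\item[(iv)] If some $P\in\cP$ has $P_{1,1}\succ0$, then $D$ is stable, and the error $\Delta=M(D)-P_{1,1}^{-1}P_{1,2}$ satisfies
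\[
\Delta^*P_{1,1}\Delta\preceq P_{2,1}P_{1,1}^{-1}P_{1,2}-P_{2,2}.
\]
\end{enumerate}
\end{theorem}

By (iii), the program selects the same solution as vanishing regularization. The bounds do not involve the dimension. Thus, along a sequence of linearizations, bounds on $s$ and on the output $\omega$ of two SDPs give the stability condition (C2) of \cite{LP} with a linear rate. Part (iv) turns a feasible point into an error bound that can be verified in exact arithmetic, however that point was found.

The proof realizes $\bT$ as a nearest-neighbor operator on a tree. In \eqref{eq:R}, $x$ is the value of a function at a vertex, the $u_j$ are its values at the children, and $p$ is the contribution of the parent. Least squares for $\bT$ is then a control problem, and $P^\star$ is its value function.

\subsection{Semidefinite Program in the Bulk}

The density of states is determined at real spectral parameters inside the spectrum, where $D$ is Hermitian and is not stable. There we replace the first term of \eqref{eq:R} by a constraint and add a normalization. Let
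\[
J=\begin{bmatrix}0&-iI_\ell\\ iI_\ell&0\end{bmatrix},\qquad J[x,p]=2\Im(x^*p).
\]
Let $\cQ$ be the spectrahedron of Hermitian $P\in\bbC^{2\ell\times2\ell}$ that satisfy $P\succeq J$, $P\succeq-J$ and
\begin{equation}\label{eq:hard}
P\Big[x,\,-Dx-\sum_jC_ju_j\Big]\le\sum_jP[u_j,C_jx]\qquad\text{for all }x,u_1,\dots,u_\gamma\in\bbC^\ell.
\end{equation}

\begin{theorem}[Semidefinite Program in the Bulk]\label{thm:bulk}
Let $D$ be Hermitian.
\begin{enumerate}
\item[(i)] The map
\[
P\mapsto P_{1,1}^{-1}(P_{1,2}+iI_\ell)
\]
is a bijection from the minimal elements of $\cQ$ onto the solutions of \eqref{eq:DEL} with $\Im M\succ0$. Such a solution exists if and only if $\cQ$ is nonempty, and every minimizer of $\tr P$ over $\cQ$ yields one.
\item[(ii)] Let $M$ be such a solution, and suppose that the stability operator $X\mapsto X-M\cS(X)M$ is invertible. Then $\cQ$ has a least element, so $M$ is the only such solution. Moreover, $M^{(\tau)}\to M$ as $\tau\downarrow0$.
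\end{enumerate}
\end{theorem}

If $d=0$ and $\cS$ is flat, the hypotheses of (ii) hold at every energy where the density of states is positive \cite[Section 4]{AEK}.

As an illustration, take the semicircle law, with $\ell=\gamma=C_1=1$ and $D=-E$. The forms $c(|x|^2+|p|^2-E\Re(\bar xp))$ satisfy \eqref{eq:hard} with equality. For $c>0$, they dominate $\pm J$ exactly when $c^2(1-E^2/4)\ge1$. For $|E|<2$, the smallest such $c$ gives $M=-E/2+i\sqrt{1-E^2/4}$.

\subsection{Polynomial-Time Algorithms}

Let $\mathbf A,\bB,\bQ$ be the blocks of the free model of $\bbE L$. When $\bQ$ has a bounded inverse, the linearization represents the self-adjoint operator
\[
\bR=\mathbf A-\bB^*\bQ^{-1}\bB .
\]
For $d=0$ this means $\bR=\mathbf A$, and conditions on $\bQ$ are void. Let $\mu$ be the spectral measure of $\bR$, of total mass $n$, defined by $\int f\,d\mu=\tr\cE[f(\bR)]$. Its Stieltjes transform is $\tr(\Lambda M(\bbE L-z\Lambda))$. For $1\le k\le n$, put
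\[
F(E)=\mu((-\infty,E]),\qquad \alpha_k=\inf\{E:F(E)>k-1\},\qquad\beta_k=\inf\{E:F(E)\ge k\}.
\]
In the next theorem, the input matrices have entries in $\mathbb Q+i\mathbb Q$, and all input numbers, including $\kappa$, are written in binary.

\begin{theorem}[Polynomial-Time Algorithms]\label{thm:algorithm}
Each of the following tasks can be performed by a deterministic algorithm in time polynomial in $b$ and in the length of the input.
\begin{enumerate}
\item[(i)] Given $C_1,\dots,C_\gamma$, a stable $D$ and an integer $\kappa\ge\|\bT^{-1}\|$, compute $M(D)$ and $U_I(D)$ to within $2^{-b}$.
\item[(ii)] Given $C_1,\dots,C_\gamma$, $\bbE L$, an integer $\kappa\ge\|\bQ^{-1}\|$ and $E\in\mathbb Q$, compute a number $\tilde F$ with
\[
F(E-2^{-b})-2^{-b}\le\tilde F\le F(E+2^{-b})+2^{-b}.
\]
\item[(iii)] Given $C_1,\dots,C_\gamma$, $\bbE L$ and an integer $\kappa\ge\|\bQ^{-1}\|$, compute all the $\alpha_k$ and $\beta_k$ to within $2^{-b}$.
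\end{enumerate}
In the setting of (iii), the spectrum of $\bR$ equals $\bigcup_{k=1}^n[\alpha_k,\beta_k]$.
\end{theorem}

In (i), one may take $\kappa=\lceil1/\tau\rceil$ for the regularized equation, and $\kappa=\lceil1/\Im z\rceil$ when $d=0$ and $\Im z>0$. Exponentially small imaginary parts are therefore allowed.

Parts (ii) and (iii) apply to every self-adjoint polynomial in free semicircular variables with rational matrix coefficients, given as a list of monomials. Indeed, in the standard self-adjoint linearization \cite{Anderson,BMS}, $\bQ$ is unipotent triangular up to permutations and signs. A finite Neumann series then gives a bound $\kappa$ of polynomial length. By \cite{HT}, the set computed in (iii) is the limiting spectrum of the same polynomial in independent GUE matrices.

\subsection{Test Error with Correlated Features}

Combining Theorem~\ref{thm:stable} with the comparison theorems of \cite{BBvH} identifies the optimizer with statistics of the random matrix. Let $v^2$ be the operator norm of the covariance matrix of the $\ell^2$ entries of $L$.

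\begin{corollary}\label{cor:gaussian}
Consider a sequence of linearizations with jointly Gaussian entries, indexed by $\ell\to\infty$, and let $D=\bbE L-z\Lambda$. Suppose that $\|\bbE L\|$, $s$, $|z|$, $\|W\|$ and $\|\bT^{-1}\|$ remain bounded, and that $v(\log\ell)^{3/2}\to0$. Then, almost surely, $G=(L-z\Lambda)^{-1}$ exists for large $\ell$. For any bounded sequences of deterministic vectors $a,a'$, almost surely
\[
a^*\big(G-(P^\star_{1,1})^{-1}P^\star_{1,2}\big)a'\to0,\qquad a^*\big(GWG^*-(P^\star_{1,1})^{-1}\big)a'\to0 .
\]
\end{corollary}

For example, let $\Phi$ and $\hat\Phi$ be training and test feature matrices, with label vectors $y$ and $\hat y$ of bounded norm. For fixed $\delta>0$, the ridge estimator is $w=\Phi^\top(\Phi\Phi^\top+\delta I)^{-1}y$. Take $z=0$ and the linearization of \cite{LP},
\[
L=\begin{bmatrix}\delta I&\Phi&0&0\\ \Phi^\top&-I&0&\hat\Phi^\top\\ 0&0&0&-I\\ 0&\hat\Phi&-I&0\end{bmatrix},
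\qquad a=\begin{bmatrix}y\\0\\0\\ \hat y\end{bmatrix}.
\]
Block elimination shows that the third block of $L^{-1}a$ is $\hat\Phi w-\hat y$. The same elimination in the free model bounds $\|\bT^{-1}\|$ in terms of $\delta$, $\|\bbE L\|$ and $s$. Let $\Pi$ be the projection onto the third block. Under the hypotheses of the corollary,
\[
\|\hat y-\hat\Phi w\|^2-a^*\big(U_{I+\Pi}(\bbE L)-U_I(\bbE L)\big)a\to0\qquad\text{almost surely}.
\]
Two SDPs therefore give the test error for Gaussian features that may have a nonzero mean and may be correlated across both samples and neurons.

\section{Related Work}\label{sec:related}

This section compares the results with earlier ones and records the ideas that we borrow.

\subsection{Solving the Dyson Equation}

Helton, Rashidi Far and Speicher \cite{HFS} proved that the fixed point iteration converges when the spectral parameter has a definite imaginary part. Iterations of this kind underlie the algorithm of Belinschi, Mai and Speicher \cite{BMS} for the distribution of a polynomial in free variables. Hoffmann, Mai and Speicher \cite{HMS} gave explicit error bounds for the iteration. As the semicircle example shows, the number of steps must in general grow like a power of $1/\Im z$. Mizuta \cite{Mizuta} computes moments of polynomials in semicircular variables in pseudo-polynomial time.

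When $D=0$ and $M=iY$ with $Y\succ0$, equation \eqref{eq:DEL} becomes the operator scaling equation $\cS(Y)Y=I_\ell$. For operator scaling, algorithms polynomial in the number of bits are known through geodesic convexity \cite{AGLOW}. Kargin \cite{Kargin} characterizes the solvability of this equation and relates it to the density at zero. Our results allow an arbitrary mean and spectral parameter, where the real and imaginary parts of $M$ are coupled.

\subsection{Variational Formulas and Stability}

The closest precedents concern extreme eigenvalues. Lehner \cite{Lehner} gave a variational formula for the outer edges of a self-adjoint free model, and Kunisky \cite{Kunisky} showed that it is an SDP. Lehner also gave a recipe for the norms of quadratic polynomials, so a finite-dimensional description of $\|\bT^{-1}\|$ is implicit in his work. Parmaksiz and van Handel \cite{PvH} obtained explicit formulas for the extreme singular values of centered models. These formulas do not give $M$ at complex spectral parameters, in interior gaps, or in the bulk.

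Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite[Section 5.4]{CKMYZ} characterize the invertibility of a semicircular pencil by a matrix equation together with a spectral radius condition. Our Lemmas~\ref{lem:branch} and~\ref{lem:invertible} are a quantitative version of that kind of criterion. What Theorem~\ref{thm:stable} adds is a convex program that finds the required solution or shows that there is none.

Two ingredients of Theorem~\ref{thm:algorithm}(iii) are versions of known facts, for which we give short proofs. Band masses are quantized, as shown for the Dyson equation by Alt, Erd\H{o}s and Kr\"uger \cite{AltEK}. A free model also cannot have very little mass near a point of its spectrum, as shown by ultracontractivity in \cite{BCSvH}.

\subsection{Riccati Equations and Convex Relaxations}

In control theory, the value function of a linear-quadratic problem is the greatest solution of a linear matrix inequality. This principle goes back to Willems \cite{Willems}, and Ait Rami and Zhou \cite{AZ} use it to solve stochastic Riccati equations by SDP. Lemma~\ref{lem:greatest} is their argument, carried out on a tree. The DEL itself is not a Hermitian Riccati equation, but we show that its solution is encoded in the kernel of such a value function. Theorem~\ref{thm:bulk} rests on a trace identity that forces a convex relaxation to be tight. A similar device appears in the work of Soloveychik and Wiesel on Tyler's estimator \cite{SW}.

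\section{Proof of the Program off the Spectrum}\label{sec:stable}

We realize the free model on a tree, identify $P^\star$ as a least squares value, and then relate its upper-left block to stability.

\subsection{The Free Model on a Tree}

Let $\cH$ be the space of square-summable $\bbC^\ell$-valued functions on the finite words in the letters $1,\dots,\gamma$. Matrices act on $\cH$ pointwise. Let $V:\bbC^\ell\to\cH$ place a vector at the empty word, so that $V^*\xi=\xi(\varnothing)$. Define $\mathbf l_j$ by $(\mathbf l_j\xi)(jw)=\xi(w)$, with $\mathbf l_j\xi$ vanishing on words that do not begin with $j$. By Proposition~\ref{prop:fock}, we may take $\mathbf s_j=\mathbf l_j+\mathbf l_j^*$ and $\cE[\mathbf X]=V^*\mathbf XV$. With $\bC=\sum_jC_j\mathbf l_j$, we have
\[
\bT=D+\bC+\bC^*,\qquad \bC^*X\bC=\cS(X)\quad\text{for }X\in\bbC^{\ell\times\ell}.
\]
In particular, $\|\bT\|\le\|D\|+2\sqrt s$.

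Given $\xi\in\cH$ and $p\in\bbC^\ell$, put $p_\varnothing=p$ and $p_{jw}=C_j\xi(w)$. Then, for every word $w$,
\begin{equation}\label{eq:local}
(\bT\xi+Vp)(w)=D\xi(w)+p_w+\sum_jC_j\xi(jw).
\end{equation}
The $j$th \emph{branch} of $\xi$ is the function $\xi_j(w)=\xi(wj)$. The map $\xi\mapsto(\xi(\varnothing),\xi_1,\dots,\xi_\gamma)$ is unitary from $\cH$ onto $\bbC^\ell\oplus\cH^\gamma$, and \eqref{eq:local} gives
\begin{equation}\label{eq:branch}
(\bT\xi+Vp)_j=\bT\xi_j+VC_j\xi(\varnothing).
\end{equation}

\subsection{The Greatest Element}

\begin{lemma}\label{lem:greatest}
The greatest element of $\cP$ is
\begin{equation}\label{eq:value}
P^\star[x,p]=\inf\big\{\|W^{-1/2}(\bT\xi+Vp)\|^2:\ \xi\in\cH,\ \xi(\varnothing)=x\big\}.
\end{equation}
If $D$ is stable, then $P^\star[x,p]=\|x+M(D)p\|^2_{U_W(D)^{-1}}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:elementary}, formula \eqref{eq:value} defines a quadratic form. Fix $u_j=\xi_j(\varnothing)$ and minimize over the branches separately. By \eqref{eq:local} and \eqref{eq:branch},
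\begin{equation}\label{eq:bellman}
P^\star[x,p]=\inf_{u}\Big\{\Big\|Dx+p+\sum_jC_ju_j\Big\|^2_{W^{-1}}+\sum_jP^\star[u_j,C_jx]\Big\}.
\end{equation}
Hence $P^\star\in\cP$.

Now let $P\in\cP$, and let $\xi$ be finitely supported with $\xi(\varnothing)=x$. By \eqref{eq:local} and $\cR(P)\succeq0$, every word $w$ satisfies
\[
P[\xi(w),p_w]\le\|(\bT\xi+Vp)(w)\|^2_{W^{-1}}+\sum_jP[\xi(jw),p_{jw}].
\]
Sum over $w$. Only finitely many terms are nonzero, and the values of $P$ at nonempty words cancel. This leaves $P[x,p]\le\|W^{-1/2}(\bT\xi+Vp)\|^2$. Since $\bT$ is bounded and finitely supported functions are dense, $P\preceq P^\star$.

If $D$ is stable, substitute $\bT\xi+Vp=W^{1/2}\zeta$ in \eqref{eq:value}. The constraint becomes $V^*\bT^{-1}W^{1/2}\zeta=x+M(D)p$, and Lemma~\ref{lem:elementary} gives the stated minimum of $\|\zeta\|^2$.
\end{proof}

\subsection{Stability}

The next lemma shows that a square-summable solution of $\bT\Xi=V$ has a product structure. It does not assume that $\bT$ is invertible.

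\begin{lemma}\label{lem:branch}
Suppose that $\bT$ is injective and that a linear map $\Xi:\bbC^\ell\to\cH$ satisfies $\bT\Xi=V$. Then $M=V^*\Xi$ solves \eqref{eq:DEL}, and $\mathbf 1+M\bC$ is invertible with
\[
\|(\mathbf 1+M\bC)^{-1}\|\le2(1+s\|\Xi\|^2)^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $a\in\bbC^\ell$ and $\xi=\Xi a$, so that $\bT\xi-Va=0$ and $\xi(\varnothing)=Ma$. By \eqref{eq:branch}, $\bT\xi_j=-VC_jMa$. Injectivity gives $\xi_j=-\Xi C_jMa$. Equation \eqref{eq:local} at the empty word now reads $DMa-a-\cS(M)Ma=0$, which is \eqref{eq:DEL}.

Put $N=I_\ell+\cS(\Xi^*\Xi)$ and $\nu=\|N\|\le1+s\|\Xi\|^2$. The identity $\|\xi\|^2=\|Ma\|^2+\sum_j\|\xi_j\|^2$ says that $\Xi^*\Xi=M^*NM$. Therefore
\[
(M\bC)^*N(M\bC)=\cS(\Xi^*\Xi)=N-I_\ell\preceq(1-\nu^{-1})N .
\]
Iterating and using $I_\ell\preceq N\preceq\nu I_\ell$ gives $\|(M\bC)^k\|^2\le\nu(1-\nu^{-1})^k$. The Neumann series thus converges, with norm at most $\sqrt\nu/(1-\sqrt{1-\nu^{-1}})\le2\nu^{3/2}$.
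\end{proof}

\begin{lemma}\label{lem:invertible}
If $P^\star_{1,1}\succ0$, then $D$ is stable, $M(D)$ solves \eqref{eq:DEL}, and \eqref{eq:omega} holds.
\end{lemma}

\begin{proof}
Taking $p=0$ in \eqref{eq:value} gives $VV^*\preceq c\,\bT^*\bT$ for some $c>0$. Hence $\|(\bT^*\bT+\epsilon)^{-1/2}V\|^2\le c$ for all $\epsilon>0$. The functional $\varphi=\tr\circ\,\cE$ is a faithful trace by Proposition~\ref{prop:fock}, so
\begin{equation}\label{eq:L2}
\varphi\big((\bT\bT^*+\epsilon)^{-1}\big)=\varphi\big((\bT^*\bT+\epsilon)^{-1}\big)\le c\ell .
\end{equation}
The projections onto $\ker\bT$ and $\ker\bT^*$ have trace at most $c\ell\epsilon$ for every $\epsilon$. Thus $\bT$ and $\bT^*$ are injective.

Let $\Xi_\epsilon=\bT^*(\bT\bT^*+\epsilon)^{-1}V$. By \eqref{eq:L2}, $\|\Xi_\epsilon\|^2\le c\ell$ and $\|\bT\Xi_\epsilon-V\|^2\le c\ell\epsilon$. A weak limit point $\Xi$ as $\epsilon\to0$ satisfies $\bT\Xi=V$. In the same way we obtain $\Xi'$ with $\bT^*\Xi'=V$. If $M=V^*\Xi$, then $V^*\Xi'=\Xi^*\bT^*\Xi'=M^*$.

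Apply Lemma~\ref{lem:branch} to $\bT$, and also to $\bT^*$, which is the free model of $D^*$. We find that $M$ solves \eqref{eq:DEL} and that $\mathbf 1+M\bC$ and $\mathbf 1+M^*\bC$ are invertible. Since $D=M^{-1}+\bC^*M\bC$,
\[
\bT=(\mathbf 1+M^*\bC)^*\,M^{-1}\,(\mathbf 1+M\bC).
\]
Hence $\bT$ is invertible, $\Xi=\bT^{-1}V$, $\Xi'=\bT^{-*}V$ and $M=M(D)$. In particular, $\omega=\max\{\|\Xi\|^2,\|\Xi'\|^2\}\le\|\bT^{-1}\|^2$. The upper bound in \eqref{eq:omega} follows from the factorization, Lemma~\ref{lem:branch} and $\|M\|\le\sqrt\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Lemmas~\ref{lem:greatest} and~\ref{lem:invertible} give (i), (ii) and \eqref{eq:omega}.

Suppose that $\Im D\preceq0$. Then $\Im(\bT-i\tau)\preceq-\tau$, so $D-i\tau I_\ell$ is stable and $\Im M(D-i\tau I_\ell)\succ0$. By (ii) and uniqueness, $M^{(\tau)}=V^*(\bT-i\tau)^{-1}V$. Moreover,
\[
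\|(\bT-i\tau)\xi\|^2=\|\bT\xi\|^2+\tau^2\|\xi\|^2-2\tau\langle\xi,(\Im D)\xi\rangle\ge\|\bT\xi\|^2 .
\]
Thus $\|(\bT-i\tau)^{-1}\|\le\|\bT^{-1}\|$, and the resolvent identity completes the proof of (iii).

For (iv), we have $P^\star_{1,1}\succeq P_{1,1}\succ0$, so $D$ is stable. By Lemma~\ref{lem:greatest}, $P[-M(D)p,p]\le P^\star[-M(D)p,p]=0$ for all $p$. Completing the square gives the claim.
\end{proof}

\section{Proof of the Program in the Bulk}\label{sec:bulk}

Throughout this section $D$ is Hermitian. We show that every element of $\cQ$ is a fixed point of a certain map, and then use a symmetry of that map to describe the minimal elements.

\subsection{Tightness of the Relaxation}

Every $P\succeq\pm J$ is positive definite. Indeed, $P\succeq0$. If $Pa=0$, then the two nonnegative numbers $a^*(P\pm J)a$ sum to zero. Hence $(P\pm J)a=0$, so $Ja=0$ and $a=0$.

We may assume that $\cS(I_\ell)\succ0$. Otherwise some $x\ne0$ is annihilated by every $C_j$. Then \eqref{eq:hard} with $u=0$ gives $P[x,-Dx]\le0$, so $\cQ$ is empty. There is also no solution with $\Im M\succ0$, because the imaginary part of $M^{-1}=D-\cS(M)$ is
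\begin{equation}\label{eq:ward}
M^{-1}(\Im M)M^{-*}=\cS(\Im M),
\end{equation}
and the right side annihilates $x$.

Each $P\succ0$ can be written uniquely as
\begin{equation}\label{eq:param}
P[x,p]=\|x+Np\|^2_{U^{-1}}+\|p\|^2_Z,\qquad U,Z\succ0,\quad N\in\bbC^{\ell\times\ell}.
\end{equation}
Here $U=P_{1,1}^{-1}$, $N=P_{1,1}^{-1}P_{1,2}$ and $Z=P_{2,2}-P_{2,1}P_{1,1}^{-1}P_{1,2}$. Define
\[
\cB(P)[x,p]=\min\Big\{\sum_jP[u_j,C_jx]:\ Dx+p+\sum_jC_ju_j=0\Big\}.
\]
Condition \eqref{eq:hard} says that $P\preceq\cB(P)$. Substituting $u_j=U^{1/2}\zeta_j-NC_jx$ and applying Lemma~\ref{lem:elementary}, we obtain
\begin{equation}\label{eq:B}
\cB(P)[x,p]=\|p+(D-\cS(N))x\|^2_{\cS(U)^{-1}}+\|x\|^2_{\cS(Z)}.
\end{equation}

\begin{lemma}\label{lem:tight}
If $P\succ0$ and $P\preceq\cB(P)$, then $P=\cB(P)$.
\end{lemma}

\begin{proof}
Compare the two forms first at $x=0$, and then after minimizing over $p$. By \eqref{eq:B}, this gives
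\begin{equation}\label{eq:two}
\cS(U)\preceq P_{2,2}^{-1},\qquad P_{1,1}-P_{1,2}P_{2,2}^{-1}P_{2,1}\preceq\cS(Z).
\end{equation}
Consequently,
\begin{align*}
\tr(Z\cS(U))\le\tr(ZP_{2,2}^{-1})&=\ell-\tr\big(P_{2,1}P_{1,1}^{-1}P_{1,2}P_{2,2}^{-1}\big)\\
&=\tr\big(U(P_{1,1}-P_{1,2}P_{2,2}^{-1}P_{2,1})\big)\le\tr(U\cS(Z)).
\end{align*}
The two ends are equal by \eqref{eq:S}. Since $U,Z\succ0$, both inequalities in \eqref{eq:two} are equalities.

The first equality says that the positive semidefinite matrix $\cB(P)-P$ has zero lower-right block. Its off-diagonal blocks therefore vanish. The second says that $\cB(P)$ and $P$ have the same Schur complement, so the upper-left block vanishes too.
\end{proof}

\subsection{Minimal Elements}

For $P\succ0$, put $P^\sharp=JP^{-1}J$. This operation reverses the Loewner order. For a matrix $M$ with $\Im M\succ0$, put
\[
P_M[x,p]=\|x+(\Re M)p\|^2_{(\Im M)^{-1}}+\|p\|^2_{\Im M}.
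\]
Then $M=(P_M)_{1,1}^{-1}((P_M)_{1,2}+iI_\ell)$.

\begin{lemma}\label{lem:sharp}
For every $P\succ0$ we have $\cB(P^\sharp)=\cB(P)^\sharp$. Moreover, $P^\sharp=P$ if and only if $P=P_M$ for some $M$ with $\Im M\succ0$.
\end{lemma}

\begin{proof}
In the parametrization \eqref{eq:param}, $P^{-1}[a,a']=\|a\|_U^2+\|a'-N^*a\|^2_{Z^{-1}}$. Hence
\[
P^\sharp[x,p]=P^{-1}[-p,x]=\|x+N^*p\|^2_{Z^{-1}}+\|p\|_U^2 .
\]
Thus $\sharp$ acts on the parameters by $(U,N,Z)\mapsto(Z,N^*,U)$, which proves the second claim. The same computation applies to \eqref{eq:B} with the roles of $x$ and $p$ exchanged. It gives
\[
\cB(P)^\sharp[x,p]=\|p+(D-\cS(N))^*x\|^2_{\cS(Z)^{-1}}+\|x\|^2_{\cS(U)}.
\]
This equals $\cB(P^\sharp)[x,p]$, because $(D-\cS(N))^*=D-\cS(N^*)$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $\Im M\succ0$. Then $P_M\succeq\pm J$. Moreover, $\cB(P_M)=P_M$ if and only if $M$ solves \eqref{eq:DEL}.
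\end{lemma}

\begin{proof}
Write $Y=\Im M$. Expanding the squares and using \eqref{eq:B},
\begin{gather*}
(P_M-J)[x,p]=\|x+Mp\|^2_{Y^{-1}},\qquad(P_M+J)[x,p]=\|x+M^*p\|^2_{Y^{-1}},\\
(\cB(P_M)-J)[x,p]=\|p+(D-\cS(M))x\|^2_{\cS(Y)^{-1}}.
\end{gather*}
The first line gives $P_M\succeq\pm J$. If $\cB(P_M)=P_M$, then evaluating at $x=-Mp$ gives \eqref{eq:DEL}. Conversely, if \eqref{eq:DEL} holds, then $\cS(Y)^{-1}=M^*Y^{-1}M$ by \eqref{eq:ward}. The form in the second line then equals $\|x+Mp\|^2_{Y^{-1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
Let $P\in\cQ$. The Hermitian matrix $X=P^{-1/2}JP^{-1/2}$ is a contraction, and $P^\sharp=P^{1/2}X^2P^{1/2}$. Since $X^2\preceq I$ and $(I+X^2)/2\succeq\pm X$, we have
\[
P^\sharp\preceq P,\qquad\tfrac12(P+P^\sharp)\succeq\pm J .
\]
By Lemmas~\ref{lem:tight} and~\ref{lem:sharp}, both $P$ and $P^\sharp$ are fixed by $\cB$, so both satisfy the linear condition \eqref{eq:hard}. Hence $(P+P^\sharp)/2$ belongs to $\cQ$ and lies below $P$. If $P$ is minimal, it follows that $P^\sharp=P$. Then $P=P_M$ by Lemma~\ref{lem:sharp}, and $M$ solves \eqref{eq:DEL} by Lemma~\ref{lem:fixed}.

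Conversely, let $M$ be a solution with $\Im M\succ0$. Then $P_M\in\cQ$ by Lemma~\ref{lem:fixed}. If $P\in\cQ$ and $P\preceq P_M$, then
\[
P_M=P_M^\sharp\preceq P^\sharp\preceq P\preceq P_M,
\]
so $P_M$ is minimal. Finally, $\cQ$ is a closed set of positive definite matrices. The elements below a given one therefore form a compact set, and a minimizer of the trace on that set is minimal. This proves (i).

For (ii), the derivative of $M\mapsto M^{-1}+\cS(M)$ is $X\mapsto-M^{-1}(X-M\cS(X)M)M^{-1}$, which is invertible. By the inverse function theorem, $M$ is an isolated solution, and it continues to a solution for $D-i\tau I_\ell$ when $\tau$ is small. That solution has positive definite imaginary part, so it equals $M^{(\tau)}$. Hence $M^{(\tau)}\to M$.

Now let $P\in\cQ$. For $0<t<1$, choose a minimal element $P_{M_t}\preceq(1-t)P_M+tP$. These elements are bounded. Each of their limit points as $t\to0$ lies in $\cQ$ below $P_M$, and so equals $P_M$. Thus $M_t\to M$, and $M_t=M$ for small $t$ because $M$ is isolated. For such $t$ we have $P_M\preceq(1-t)P_M+tP$, that is, $P_M\preceq P$.
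\end{proof}

\section{Proof of the Polynomial-Time Bounds}\label{sec:algorithm}

We first solve the SDP with the ellipsoid method. Integrating its output gives the distribution function, and bisection then locates the bands. The letter $c$ denotes absolute constants.

\subsection{Solving the Program}

Take $W=I_\ell$. Let $K\ge2$ be an integer of polynomial length that bounds $\ell$, $\kappa$ and $\|D\|+2\sqrt s$. Choosing $\xi=Vx$ in \eqref{eq:value} shows that $0\preceq P^\star\preceq2K^2I$.

\begin{lemma}\label{lem:ball}
The set $\cP$ contains the operator norm ball of radius $K^{-8}$ about some $P^\circ$ with $\|P^\circ\|\le3K^2$.
\end{lemma}

\begin{proof}
Let $t=1/(2K^2)$. Since $\|\bT^{-1}\|\le K$,
\[
\|\bT\xi+Vp\|^2\ge\tfrac12\|\bT\xi\|^2-\|p\|^2\ge t\|\xi\|^2-\|p\|^2 .
\]
By Lemma~\ref{lem:elementary}, applied after adding $\|p\|^2$,
\[
P^{(t)}[x,p]=\inf\{\|\bT\xi+Vp\|^2-t\|\xi\|^2:\ \xi(\varnothing)=x\}
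\]
is a quadratic form with $-I\preceq P^{(t)}\preceq P^\star$. The argument for \eqref{eq:bellman} gives $\cR(P^{(t)})[x,p,u]\ge t\|x\|^2$.

Put $r=1/(4K^4)$ and $P^\circ=P^{(t)}+r\diag\{I_\ell,-I_\ell\}$. Since $2+s\le K^2$,
\[
\cR(P^\circ)[x,p,u]\ge(t-r-rs)\|x\|^2+r\|p\|^2+r\sum_j\|u_j\|^2
\]
implies that $\cR(P^\circ)\succeq rI$. Finally, $\|\cR(P)-\cR(P^\circ)\|\le(1+s)\|P-P^\circ\|$ and $r/(1+s)\ge K^{-8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}(i)]
Use the real and imaginary parts of the entries of $P$ as coordinates. Intersect $\cP$ with a centered cube of side $K^c$ that contains $P^\star$ and the ball of Lemma~\ref{lem:ball}. This convex body has a polynomial-time separation oracle. Indeed, for rational $P$, Gaussian elimination either confirms that $\cR(P)\succeq0$ or finds a rational vector on which $\cR(P)$ is negative, and such a vector gives a violated linear inequality.

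Apply Proposition~\ref{prop:GLS} to the objective $\tr P$ with a small tolerance $\epsilon$. By convexity, the segment from $P^\star$ to $P^\circ$ contains a point within $K^c\epsilon$ of $P^\star$ whose $\epsilon$-neighborhood lies in the body. The output is therefore within $\epsilon$ of some $P\in\cP$ with $\tr(P^\star-P)\le K^c\epsilon$. Because $P^\star$ is the greatest element, $\|P^\star-P\|\le\tr(P^\star-P)$. We have thus computed $P^\star$ to within $K^c\epsilon$.

Since $P^\star_{1,1}=U_I(D)^{-1}\succeq K^{-2}I_\ell$, the formulas in Theorem~\ref{thm:stable}(ii) enlarge this error by a factor of at most $K^c$. It suffices to take $\epsilon=2^{-b}K^{-c}$.
\end{proof}

\subsection{The Distribution Function}

From now on, $K\ge2$ is an integer of polynomial length that bounds $\ell$, $\|\bQ^{-1}\|$ and $\|\bbE L\|+2\sqrt s$. Then $\|\bR\|\le2K^3$. Since the trace $\varphi$ is faithful, the spectrum of $\bR$ is $\supp\mu$. Let $\bT_z$ be the free model of $\bbE L-z\Lambda$. For $z\notin\supp\mu$, block inversion gives
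\begin{equation}\label{eq:schur}
\bT_z^{-1}=\diag\{0,\bQ^{-1}\}+\mathbf\Gamma(\bR-z)^{-1}\mathbf\Gamma^*,\qquad
\mathbf\Gamma=\begin{bmatrix}\mathbf 1\\-\bQ^{-1}\bB\end{bmatrix},\qquad\|\mathbf\Gamma\|^2\le2K^4 .
\end{equation}
Write $M_z=M(\bbE L-z\Lambda)$ and $m(z)=\tr(\Lambda M_z)=\int(\lambda-z)^{-1}\mu(d\lambda)$. By \eqref{eq:schur}, $\|\bT_z^{-1}\|\le K+2K^4/\Im z$ when $\Im z>0$. Part (i) therefore evaluates $m$ in polynomial time at rational points of the upper half-plane.

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}(ii)]
Let $\epsilon=2^{-b}$ and $\eta=\epsilon^2/(2n)$. With $f(t)=\Re m(E+it)$, consider
\[
F_\eta(E):=\int\Big(\frac12+\frac1\pi\arctan\frac{E-\lambda}\eta\Big)\mu(d\lambda)=\frac n2-\frac1\pi\int_\eta^\infty f(t)\,dt .
\]
The first integrand lies in $[0,1]$. For $|\lambda-E|\ge\epsilon$, it is within $\eta/\epsilon$ of the indicator of $\{\lambda\le E\}$. Hence
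\[
F(E-\epsilon)-\epsilon/2\le F_\eta(E)\le F(E+\epsilon)+\epsilon/2,
\]
and it suffices to compute $F_\eta(E)$ to within $\epsilon/2$.

Since $|f(t)|\le n(|E|+2K^3)/t^2$, the range $t\ge t_+:=4n(|E|+2K^3)/\epsilon$ contributes at most $\epsilon/4$. Cover $[\eta,t_+]$ by $O(\log(t_+/\eta))$ consecutive intervals of the form $[a,3a/2]$. On each of them, replace $f$ by its interpolating polynomial at $k$ equally spaced nodes. As $|f^{(k)}(t)|\le n\,k!/t^{k+1}$, the interpolation error is at most $n2^{-k}/a$, and its integral over the interval is at most $n2^{-k}$. The Lebesgue constant of these nodes is at most $2^k$. Thus a polynomially large $k$, with values of $f$ computed to polynomially many bits, gives the required accuracy.
\end{proof}

\subsection{Bands and Gaps}

To locate gaps that may be exponentially narrow, we need to know which values $F$ takes on them, and that $F$ is not too flat on the spectrum.

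\begin{lemma}\label{lem:label}
If $E\in\bbR\setminus\supp\mu$, then $F(E)$ is an integer. Consequently, $\supp\mu=\bigcup_{k=1}^n[\alpha_k,\beta_k]$.
\end{lemma}

\begin{proof}
Off $\supp\mu$, the matrix $M_z$ is analytic, and $M_z^{-1}=\bbE L-z\Lambda-\cS(M_z)$ by Theorem~\ref{thm:stable}. Differentiating gives $M_z^{-1}M_z'=(\Lambda+\cS(M_z'))M_z$. Taking traces and using \eqref{eq:S},
\[
m(z)=\frac{(\det M_z)'}{\det M_z}-\frac12\big(\tr M_z\cS(M_z)\big)'.
\]
Integrate over a circle that crosses the real axis at $E$ and at a point to the left of both $E$ and $\supp\mu$. The left side gives $-2\pi iF(E)$. The right side gives $2\pi i$ times the winding number of $\det M_z$. So $F(E)$ is an integer.

On $(\alpha_k,\beta_k)$ we have $k-1<F<k$, so this interval lies in $\supp\mu$. The points $\alpha_k$ and $\beta_k$ lie in $\supp\mu$ because $F$ is not constant near them. Outside the union of the closed intervals, $F$ is locally constant.
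\end{proof}

\begin{lemma}\label{lem:mass}
If $E\in\supp\mu$ and $0<\delta\le1$, then $\mu((E-\delta,E+\delta))\ge(\delta/K)^{120}$.
\end{lemma}

\begin{proof}
Let $\eta=(\delta/K)^{60}$, $z=E+i\eta$ and $h=\int|\lambda-z|^{-2}\mu(d\lambda)$. Let $\omega$ be as in Theorem~\ref{thm:stable}(iii) for $D=\bbE L-z\Lambda$. Since $\varphi$ is a trace, \eqref{eq:schur} gives
\[
\omega\le\varphi(\bT_z^{-1}\bT_z^{-*})\le2\ell K^2+8K^8h\le K^{11}(1+h).
\]
By \eqref{eq:omega} and $s\le K^2/4$,
\[
\eta^{-1}=\|(\bR-z)^{-1}\|\le\|\bT_z^{-1}\|\le K^{47}(1+h)^4 .
\]
If $\mu((E-\delta,E+\delta))<\eta^2$, then $1+h\le2+n/\delta^2\le K^2/\delta^2$. This gives $\eta^{-1}\le K^{55}\delta^{-8}$, which contradicts the choice of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}(iii)]
Lemma~\ref{lem:label} identifies the spectrum. Replacing $L$ by $-L$ exchanges $\alpha_k$ with $-\beta_{n+1-k}$, so it suffices to compute $\beta_k$. Let $\delta=2^{-b-2}$ and $\theta=(\delta/K)^{120}$. We claim that
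\begin{equation}\label{eq:steep}
F(\beta_k-2\delta)\le k-\theta .
\end{equation}
If $\beta_k-\delta<\alpha_k$, the left side is at most $k-1$. Otherwise $\beta_k-\delta\in\supp\mu$, and Lemma~\ref{lem:mass} gives $\mu((\beta_k-2\delta,\beta_k))\ge\theta$. Since $\mu((-\infty,\beta_k))\le k$, the claim follows.

For a rational $E$, compute $\tilde F$ by part (ii) with a tolerance $\epsilon\le\theta/4\le\delta$ of polynomial length. If $\tilde F\ge k-\theta/2$, then $F(E+\epsilon)>k-\theta$, so $E>\beta_k-3\delta$ by \eqref{eq:steep}. If $\tilde F<k-\theta/2$, then $F(E-\epsilon)<k$, so $E<\beta_k+\delta$.

Starting from $[-3K^3,3K^3]$, bisection with this test maintains an interval $[E_-,E_+]$ with $E_-<\beta_k+\delta$ and $E_+>\beta_k-3\delta$. After $O(b+\log K)$ steps its length is at most $\delta$. Then $|E_--\beta_k|\le4\delta=2^{-b}$.
\end{proof}

\section{Proof of the Deterministic Equivalents}\label{sec:gaussian}

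\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
Consider the Hermitian Gaussian matrix $H$ below, whose inverse exists exactly when $G$ does:
\[
H=\begin{bmatrix}W&L-z\Lambda\\ L-\bar z\Lambda&0\end{bmatrix},\qquad
H^{-1}=\begin{bmatrix}0&G^*\\ G&-GWG^*\end{bmatrix}.
\]
The same formula inverts its free model $\mathbf H$, so $\|\mathbf H^{-1}\|$ is bounded. In the notation of Proposition~\ref{prop:BBvH}, $\sigma_H=\sqrt s$ and $v_H\le\sqrt2\,v$. Part (a) with $t=\sqrt{2\log\ell}$ and the Borel--Cantelli lemma show that, almost surely, $\|H^{-1}\|$ is eventually bounded by a constant.

Fix $\tau>0$ and deterministic unit vectors $e,e'$. By part (c), $e^*(H-i\tau)^{-1}e'$ is a $v_H\tau^{-2}$-Lipschitz function of the underlying standard Gaussian variables. Gaussian concentration, the Borel--Cantelli lemma and part (b) give
\[
e^*\big((H-i\tau)^{-1}-\cE[(\mathbf H-i\tau)^{-1}]\big)e'\to0\qquad\text{almost surely}.
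\]
By the bounds on the two inverses, setting $\tau=0$ changes each term by $O(\tau)$. Letting $\tau\to0$ along a sequence gives $e^*(H^{-1}-\cE[\mathbf H^{-1}])e'\to0$ almost surely. The lower blocks of $\cE[\mathbf H^{-1}]$ are $M(D)$ and $-U_W(D)$, and Theorem~\ref{thm:stable}(ii) completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The Dyson equation of a correlated linearization can be solved by semidefinite programming wherever the linearization is stable, and also on the real axis wherever it has a solution with positive definite imaginary part. In both cases the Loewner order selects the solution, a role usually played by regularization.

Some cases remain open. Theorem~\ref{thm:bulk} does not cover boundary values whose imaginary part is nonzero but singular, as happens for a direct sum with one summand in its bulk and another in a gap. Parts (ii) and (iii) of Theorem~\ref{thm:algorithm} require $\bQ^{-1}$ to be bounded, which excludes unbounded rational functions. Our proofs use the form \eqref{eq:S}, whereas the existence theory of \cite{HFS,LP} allows superoperators that merely preserve positivity. Finally, we have not optimized the running times. A practical solver for large $\ell$ would have to exploit the structure of \eqref{eq:R}.

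\appendix
\section{Preliminary Results}\label{sec:prelim}

\begin{lemma}\label{lem:elementary}
Let $\mathcal K$ be a Hilbert space.
\begin{enumerate}
\item[(a)] If $R:\mathcal K\to\bbC^m$ is bounded and onto, then $\min\{\|\zeta\|^2:R\zeta=a\}=a^*(RR^*)^{-1}a$.
\item[(b)] If $q$ is a bounded nonnegative quadratic form on $\bbC^m\oplus\mathcal K$, then $a\mapsto\inf_\zeta q(a,\zeta)$ is a quadratic form.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the solution $R^*(RR^*)^{-1}a$ is orthogonal to $\ker R$. In (b), write $q(a,\zeta)=\|R_1a+R_2\zeta\|^2$. The infimum is the squared norm of the projection of $R_1a$ onto the orthogonal complement of the range of $R_2$.
\end{proof}

\begin{proposition}[{\cite[Section 2.6]{VDN}}]\label{prop:fock}
In the notation of Section~\ref{sec:stable}, the operators $\mathbf l_j+\mathbf l_j^*$ form a free standard semicircular family in the vacuum state. The functional $\varphi(\mathbf X)=\tr(V^*\mathbf XV)$ is a faithful normal trace on the von Neumann algebra generated by these operators and $\bbC^{\ell\times\ell}$.
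\end{proposition}

\begin{proposition}[{\cite[Corollary 4.2.7]{GLS}}]\label{prop:GLS}
Let $\mathcal K\subset\bbR^m$ be a convex body that lies in the centered ball of radius $R$ and has a polynomial-time separation oracle. Let $a\in\mathbb Q^m$, let $\epsilon>0$ be rational, and suppose that $\mathcal K$ contains a ball of radius $\epsilon$. In time polynomial in $m$ and in the lengths of $R$, $a$ and $\epsilon$, one can find a rational point $y$ within $\epsilon$ of $\mathcal K$ such that $a^\top y\ge a^\top x-\epsilon$ for every $x$ whose $\epsilon$-neighborhood lies in $\mathcal K$.
\end{proposition}

\begin{proposition}[{\cite[Section 2.1, Theorems 2.1 and 2.8]{BBvH}}]\label{prop:BBvH}
Let $H=H_0+\sum_jg_jH_j$, where the $H_j$ are Hermitian matrices of size $m\ge2$ and the $g_j$ are independent standard Gaussian variables. Let $\mathbf H=H_0\otimes\mathbf 1+\sum_jH_j\otimes\mathbf s_j$ and $\sigma_H^2=\|\sum_{j\ge1}H_j^2\|$. Let $v_H^2$ be the norm of the covariance matrix of the entries of $H$.
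\begin{enumerate}
\item[(a)] For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $H$ lies within $c(\sqrt{v_H\sigma_H}(\log m)^{3/4}+v_Ht)$ of the spectrum of $\mathbf H$, where $c$ is an absolute constant.
\item[(b)] For $\tau>0$, $\|\bbE(H-i\tau)^{-1}-\cE[(\mathbf H-i\tau)^{-1}]\|\le v_H^2\sigma_H^2\tau^{-5}$.
\item[(c)] For unit vectors $e$ and $e'$, $\sum_{j\ge1}|e^*H_je'|^2\le v_H^2$.
\end{enumerate}
\end{proposition}

\end{document}
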